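# Learning Mixtures of Latent Tree Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent tree models are a basic family of graphical models with hidden variables, and they are the standard models of sequence evolution. In a mixture of latent trees, every sample comes from one of $k$ unknown trees, and neither the choice of tree nor the hidden states are revealed. Known efficient algorithms need trees that are very different from one another, or trees without hidden vertices. We give an algorithm that learns such a mixture on $n$ observed variables to total variation error $\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$, for every fixed $k$ and fixed alphabet. It assumes no separation, no common topology and no lower bound on the mixing weights. Each component only has to satisfy a regularity condition on its own edges. The condition covers all zero-field Ising trees, and all continuous-time substitution models with bounded rate ratios and arbitrary branch lengths. Although these mixtures are not identifiable in general, the algorithm also returns a list of polynomial size that approximates every component of non-negligible weight.

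## 1 Introduction

We consider the problem of learning a mixture of latent tree models. A latent tree model is a Markov random field on a tree in which only some vertices are observed. Examples include evolutionary trees, hidden Markov models and hierarchical latent class models. In a mixture, each sample is drawn from one of $k$ such models, which may have unrelated topologies and parameters. Mixtures arise, for instance, when different sites of a genome have different histories.

Two special cases have long been understood. One latent tree can be learned in polynomial time (Cryan et al., 2001; Mossel and Roch, 2006). So can a mixture of a fixed number of product distributions (Feldman et al., 2008). For mixtures of latent trees, efficient algorithms are known only when the trees are very different, as random trees are (Mossel and Roch, 2012).

There are two obstacles. First, the components need not be identifiable. Two models that differ on a single edge mix to a single model, and a mixture on one topology can imitate another topology exactly (Matsen and Steel, 2007). Second, algorithms for mixtures of fully observed trees condition on separators to obtain independent views of the component. Here the separators are hidden.

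We give a polynomial time algorithm for every fixed $k$, with no assumption relating the components. To our knowledge no such guarantee was known, even for two zero-field Ising trees with hidden vertices.

The algorithm looks for linear combinations of statistics in which the hidden states cancel. Our main lemma shows that, with a bounded number of exceptions, a cancellation seen in the mixture also takes place in each component. This lets us predict one marginal of a component from a few others. A sample compression argument then reduces the whole component to a constant number of guesses.

**Organization.** Section 2 discusses earlier work, and Section 3 states the model and the theorems. Section 4 explains the ideas. Section 5 gives the algorithm with its main lemmas, whose proofs are in the appendix.

## 2 Related Work

*One tree.* Chang (1996) showed that a nonsingular latent tree is determined by its three-leaf marginals. Cryan et al. (2001) learn every two-state tree in total variation, and Kandiros et al. (2023) give further algorithms for zero-field Ising trees. Mossel and Roch (2006) handle larger alphabets when the transition matrices are nonsingular. They also show that singular matrices can encode noisy parity.

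*Mixtures without hidden vertices.* Feldman et al. (2008) learn mixtures of $k$ binary product distributions in time $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) improve the exponent to $O(k^2)$, and prove an $n^{\Omega(\sqrt k)}$ statistical query lower bound for small $\varepsilon$. Meilă and Jordan (2000) fit mixtures of fully observed trees by EM. Anandkumar et al. (2012) give guarantees for that model under rank conditions, when the alphabet is larger than $k$ and some variable is isolated in every component.

*Phylogenetic mixtures.* Štefankovič and Vigoda (2007) and Matsen and Steel (2007) construct non-identifiable mixtures. Rhodes and Sullivant (2012) prove identifiability for generic parameters when the trees share some structure. The closest algorithmic work is Mossel and Roch (2012), which reconstructs typical mixtures of large random trees by clustering the samples. In our setting the components may overlap almost entirely, so clustering can be impossible.

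*Techniques.* Our compression step adapts the minimax and dual VC argument of Moran and Yehudayoff (2016). The matrix algebra in our main lemma is related to the theory of injective matrix product states (Pérez-García et al., 2007). Real algebraic geometry was used to make identifiability quantitative by Belkin and Sinha (2010). Maximum-volume bases appear in Feldman et al. (2008) and Chen and Moitra (2019). Our single-tree step combines known ideas of Buneman (1971), Steel (1994), Chang (1996), Cryan et al. (2001) and Mossel and Roch (2006).

## 3 Problem Definition and Our Result

A *latent tree model* over the alphabet $[q]$, $q\ge2$, consists of a finite rooted tree, a root distribution, and a $q\times q$ stochastic matrix $M_e$ on each edge. States $Y_v$ are generated from the root downward. The observed variables $X_1,\dots,X_n$ are the states of $n$ designated vertices. We receive independent samples from
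$$P=\sum_{i=1}^k w_iP_i,$$
where each $P_i$ is the observed distribution of a latent tree model. All trees, parameters and weights are unknown.

**Notations.** We write $\mathbb E$ and $\mathbb E_i$ for expectations under $P$ and $P_i$. Within a component, $\mu_v$ is the law of $Y_v$. For any two vertices, $M_{uv}(s,s')=\Pr[Y_v=s'\mid Y_u=s]$. A *constant* may depend on $k$, $q$ and the integer $p$ below.

**Assumptions.** Each component satisfies the following, for a known $\eta\in(0,1/2]$ and a known integer $p\geq1$.

**(A1)** $\mu_v(s)\ge\eta$ for all vertices $v$ and states $s$.

**(A2)** For each edge $e$ with lower endpoint $v$, there are $\theta_e\in[0,1]$, a stochastic matrix $M'_e$, and a distribution $\nu_e\ge\eta\mu_v$ such that
$$M_e=\theta_eM_e'+(1-\theta_e)\mathbf 1\nu_e^\top,\qquad |\det M_e|\ge\theta_e^{\,p}.$$

In words, an edge forgets its input with probability $1-\theta_e$, and it can be nearly singular only if it forgets nearly always. Both $\theta_e=0$ and $\theta_e=1$ are allowed. Some restriction on singular edges is needed even for $k=1$, unless noisy parity is easy. Appendix D verifies the assumptions for the following families.

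1. All zero-field Ising trees, with couplings of any sign and size: $p=1$, $\eta=1/2$.
2. All two-state trees with root and transition probabilities at least $\eta$: $p=1$.
3. Continuous-time models $M_e=\exp(t_eQ_e)$, with arbitrary $t_e\ge0$ and off-diagonal rates in $[1,\kappa]$: $p=\lceil q\kappa\rceil$, $\eta=1/(2q\kappa)$, provided the root satisfies (A1). This includes the Jukes–Cantor, Kimura and general time-reversible models with positive rates.
4. All trees with root and transition probabilities at least $\eta$ and $|\det M_e|\ge\beta$: $p=\lceil\log(1/\beta)/(q\eta)\rceil$.

**Our result.**

**Theorem 1 (Main).** *For all $k,q,p$ there are a constant $C$ and an algorithm with the following guarantee. Under (A1)–(A2), it uses $(n/(\varepsilon\eta))^{C}$ samples and time. With probability at least $9/10$, it outputs a mixture $\widehat P$ of $k$ latent tree models over $[q]$ with $d_{\rm TV}(P,\widehat P)\le\varepsilon$.*

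The components cannot be determined uniquely, but they can be listed.

**Theorem 2.** *Within the same bounds, one can compute a list of latent tree models such that, with probability at least $19/20$, every $P_i$ with $w_i\ge\varepsilon$ is within total variation distance $\varepsilon$ of a model in the list.*

| Polynomial time algorithm | Components | Hidden vertices | Relation assumed between components |
|---|---|---|---|
| Cryan et al. (2001); Mossel and Roch (2006) | one tree | yes | not applicable |
| Feldman et al. (2008); Chen and Moitra (2019) | $O(1)$ products | no | none |
| Anandkumar et al. (2012) | $k<q$ trees | no | rank conditions, a common isolated variable |
| Mossel and Roch (2012) | $O(1)$ trees | yes | very different trees |
| This paper | $O(1)$ trees | yes | none |

Our exponent comes from Ramsey's theorem and the Łojasiewicz inequality, and it is very large. For statistical query algorithms it must grow with $k$. Indeed, if $Z$ has a product distribution on $\{\pm1\}^n$ and $X_0$ is a uniform sign, then $(X_0,X_0Z)$ is a zero-field Ising star. So the lower bound of Chen and Moitra (2019) applies.

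## 4 Overview

A single component can be reconstructed from its marginals on three variables. The main task is therefore to list these marginals for one component $P_i$.

**Cancelling the hidden states.** Take many three-variable statistics. By Ramsey's theorem, some of them can be arranged in rows so that, in every tree, a few hidden vertices separate each row from the other rows. A long row then contains a linear relation
$$f=\chi-\sum_j\lambda_j\chi_j$$
whose mean is zero given the component and these hidden vertices. Such a relation determines $\mathbb E_i\chi$ from the numbers $\mathbb E_i\chi_j$.

We cannot see whether a relation has this property. We can only test whether $f$ has mean zero under the mixture, given the observed variables in the other rows. We prove that this test can be misleading in only a bounded number of rows. The proof writes the mixture as a product of block-diagonal matrices. Any relation that survives in some block can be multiplied and combined into the identity on all blocks where it survives. The result has positive expectation, which the test rules out.

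**From most marginals to all marginals.** It follows that, in any long enough sequence of statistics, most values can be predicted from the others. This is a weak learner for the map $\chi\mapsto\mathbb E_i\chi$, valid for every distribution on statistics. The minimax theorem and a VC bound give a constant number of weak predictors whose median is accurate everywhere. They involve a constant number of variables and real values, which we enumerate.

## 5 Algorithm

### 5.1 Listing the Marginals of One Component

We begin with the lemma that justifies the test. In it, variables may be repeated within and between tuples.

**Lemma 1 (Cancellation).** *For every $g$ there are constants $r_0,c_0,C_0$, depending also on $g$, with the following property. Let $G_1,\dots,G_{r_0}$ be $g$-tuples of observed variables, and let $f_t$ be a function of $X_{G_t}$ with $|f_t|\le1$. Suppose that*
$$\mathbb E\,\big|\,\mathbb E[f_t\mid X_{G_s},\,s\ne t]\,\big|\le\tau\qquad\text{for all }t.$$
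*Then for every $i$ we have $\min_t(\eta w_i|\mathbb E_if_t|)^{c_0}\le C_0\tau$.*

Set $K=kq^6$ and $h=10K$. Take $r_0,c_0,C_0$ from Lemma 1 with $g=3h$, and set $r=10r_0$. We want to estimate marginals within $\delta$ for components of weight at least $\gamma$. Put
$$\delta_0=\frac{\delta}{K+1},\qquad \tau_0=\frac1{3C_0}\Big(\frac{\eta\gamma\delta_0}{K+1}\Big)^{c_0}.$$

**Queries and tables.** A *query* names three variables and three states, possibly with repetition. We identify it with the indicator $\chi=1\{X_a=s,X_b=s',X_c=s''\}$. A *table* is an $r\times h$ array of queries $\chi_{t,j}$. The first $K$ entries of each row are its *pivots*.

Let $X_{-t}$ denote the variables named in the rows other than $t$. For $j>K$ and $\lambda\in[-1,1]^K$, define the relation
$$f_{t,j,\lambda}=\chi_{t,j}-\sum_{l\le K}\lambda_l\chi_{t,l}.$$
Its *residual* is $\mathbb E|\mathbb E[f_{t,j,\lambda}\mid X_{-t}]|$. The *defect* of the table is the maximum over $t$ and $j>K$ of the minimum residual over $\lambda$. It is computed from a marginal of $P$ by linear programs of constant size.

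**Lemma 2.** *There is a constant $m_0$ such that any sequence of $m_0$ queries has $rh$ entries that can be arranged into a table of defect zero.*

Fix a component $i$ with $w_i\ge\gamma$. Call a row *bad* if one of its relations has residual at most $2\tau_0$ and satisfies $|\mathbb E_if|>\delta_0$. Every table has fewer than $r_0$ bad rows. Otherwise, choose such a relation from each of $r_0$ bad rows and divide it by $K+1$. Dropping the remaining rows cannot increase residuals, so Lemma 1 contradicts the choice of $\tau_0$.

**Packings and probes.** Let $m=10m_0$ and fix $\tau\in(0,\tau_0]$. The *packing* of a sequence of $m$ queries is formed greedily. We repeatedly select the first arrangement of $rh$ unused positions that gives a table of defect at most $\tau$. Here "first" refers to a fixed order on arrangements of positions.

A *probe* is a sequence of $m$ positions, one of which is a hole, with queries in all the others. The probe *answers* $\chi$ if, when $\chi$ fills the hole, the packing makes the hole a non-pivot entry of a row that is not bad.

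**Lemma 3.** *There is a constant $J$ such that, for each such $i$ and $\tau$, there are $J$ probes with the property that every query is answered by at least $0.6J$ of them.*

Let $N_0=(nq)^{3rh}$ be the number of tables, and let $\xi=\tau_0/(3(N_0+1))$.

> **Algorithm 1: ListMarginals$(\gamma,\delta)$**
>
> 1. Estimate every marginal of $P$ on at most $3rh$ variables within $\xi/(K+1)$ in $\ell_1$. Use these estimates for all residuals and defects.
> 2. Enumerate a threshold $\tau\in\{j\tau_0/(N_0+1):1\le j\le N_0+1\}$ and $J$ probes. For each query in these probes, enumerate a guessed value from a $\delta_0$-grid of $[0,1]$.
> 3. For each such choice, output a vector with one entry per query $\chi$, computed as follows.
>    - Insert $\chi$ into each probe and form the packing.
>    - If the hole is a non-pivot entry of a table, find $\lambda$ minimizing its residual, and predict the $\lambda$-combination of the guessed pivot values. Otherwise predict $0$.
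>    - Take the median of the $J$ predictions.

**Lemma 4.** *Algorithm 1 uses $\mathrm{poly}(n/(\eta\gamma\delta))$ samples and time. With probability at least $19/20$, for every $i$ with $w_i\ge\gamma$, one output vector is within $\delta$ of $(\mathbb E_i\chi)_\chi$ in every entry.*

### 5.2 Learning One Component from Its Marginals

Since edges may be arbitrarily long or short, we do not try to recover the whole topology. The procedure **FitTree** splits the variables into nearly independent clusters. In each cluster it finds the edges that are not too short, and then recovers their transition matrices. Appendix B gives the details.

**Lemma 5.** *There is a constant $C_1$ such that the following holds. Given all three-variable marginals of a model satisfying (A1)–(A2), entrywise within $\delta=(\varepsilon\eta/n)^{C_1}$, FitTree outputs a latent tree model within total variation distance $\varepsilon$ of it. It runs in time $\mathrm{poly}(n/(\varepsilon\eta))$.*

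### 5.3 Learning All the Components

> **Algorithm 2: Learning Mixtures of Latent Trees**
>
> 1. Run ListMarginals$(\varepsilon,\delta)$ with $\delta$ from Lemma 5.
> 2. Run FitTree on every output vector. Discard runs that fail or exceed the time bound.
> 3. Form all mixtures of $k$ of the resulting models, with weights on a grid of mesh $\varepsilon/k$.
> 4. Select one of these mixtures by a Scheffé tournament on fresh samples.

The first two steps give Theorem 2. All four, run with a suitably smaller $\varepsilon$, give Theorem 1.

## 6 Conclusion

Mixtures of a fixed number of regular latent trees can be learned in polynomial time, however similar their components are. Identifiability is not needed, because a constant number of variables and real values suffices to single out each component.

Two questions remain. The first is whether the exponent can be made polynomial in $k$. The second concerns transition matrices with one-way zeros, which (A2) excludes but which the single-tree results of Cryan et al. (2001) and Mossel and Roch (2006) allow. For example, any mixture of monotone binary Markov chains is again such a chain. There is then no short list of possible components, so a different approach is needed.

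## A Proof for Listing the Marginals of One Component

The standard facts (T1)–(T5) used below are stated in Appendix D.

### A.1 Normal form

**Lemma 6.** *Under (A1)–(A2), the law of any $\ell$-tuple of observed variables, with repetitions allowed, is the leaf distribution of a rooted binary tree with $\ell$ leaves and $2\ell-1$ vertices. This tree satisfies (A1)–(A2) with the same $\eta,p$.*

*Proof.* An identity edge satisfies (A2) with $\theta=1$. Using identity edges, give each entry of the tuple its own leaf and make the tree binary. Keep only the subtree spanned by these leaves.

It remains to merge consecutive edges $u\to v\to z$. Their product is
$$M_1M_2=\theta_1\theta_2M_1'M_2'+\mathbf 1\big(\theta_1(1-\theta_2)\nu_2+(1-\theta_1)M_2^\top\nu_1\big)^\top .$$
Both $\nu_2$ and $M_2^\top\nu_1$ dominate $\eta\mu_z$, and determinants multiply. So (A2) holds with $\theta=\theta_1\theta_2$. ∎

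Every edge has one of three types.

- If $\theta_e=0$, it is *independent*: its two sides are independent.
- If $\theta_e=1$, it is a *permutation*, since a stochastic matrix with $|\det|\ge1$ is a permutation matrix by Hadamard's inequality.
- Otherwise it is *positive*: its matrix is invertible and has positive entries.

By (A1) and Bayes' rule, the reverse channel has the same type.

### A.2 Aligning tuples in several trees

Let $G_1,\dots,G_L$ be $g$-tuples of leaves of a tree, with all leaves distinct. A *strand* is specified by distinct *cut edges* $e_0,\dots,e_L$ lying in order on a path. Deleting them leaves two end parts and $L$ *cells*, where cell $t$ lies between $e_{t-1}$ and $e_t$. The vertices of the strand are those of its cells.

Let $z_0$ be the endpoint of $e_0$ in cell $1$. For $t\ge1$, let $z_t$ be the endpoint of $e_t$ in cell $t$. The *spine* is the path from $z_0$ to $z_L$.

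The tuples are *aligned* if there are at most $g$ vertex-disjoint strands that together contain all their leaves, such that cell $t$ of each strand meets $G_t$ and no other $G_s$. Alignment passes to subsequences, by retaining a subset of the cut edges.

**Lemma 7.** *For all $k,g$ and $L\ge2$, every sufficiently long sequence of such tuples has a subsequence of length $L$ that is aligned in each of $k$ given rooted binary trees. The required length depends only on $k,g,L$.*

*Proof.* Write $a_c(t)$ for leaf $c$ of tuple $t$, and $\wedge$ for the lowest common ancestor. Colour each increasing triple of indices by the shapes of the rooted labelled trees that its $3g$ leaves induce in the $k$ trees. Ramsey's theorem gives a monochromatic subsequence, which we index by $-2,\dots,2L+4$. We show that the tuples $2,4,\dots,2L$ are aligned. Fix one tree and one coordinate $c$.

Among three leaves, exactly one is not below the common ancestor of the other two. Call it the outgroup. For $a_c(s),a_c(t),a_c(u)$ with $s<t<u$, the outgroup is always in the same position. This position cannot be the middle. If it were, the triples $(1,2,4)$ and $(2,3,4)$ would force $3$ to be the outgroup of $(1,2,3)$.

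By the symmetry $t\mapsto2L+2-t$, suppose that the outgroup is always first. Then $v(t)=a_c(t)\wedge a_c(u)$ does not depend on $u>t$, and the vertices $v(t)$ descend strictly along a path. Define a strand by the edges just above $v(1),v(3),\dots,v(2L+1)$. These edges lie on the path from $a_c(0)$ to $a_c(2L+2)$.

Consider any coordinate $c'$ and distinct $s,t\le2L+3$. Whether $a_{c'}(s)$ is below $v(t)=a_c(t)\wedge a_c(2L+4)$ depends only on whether $s<t$. Because the $v(t)$ descend, there are three possibilities: it holds always, never, or exactly when $s>t$.

In the last case, the leaves $a_{c'}(2),\dots,a_{c'}(2L)$ lie in the successive cells, and we say that the strand *carries* $c'$. In particular it carries $c$. In the other two cases, all the leaves $a_{c'}(0),\dots,a_{c'}(2L+2)$ lie in one end part, as we see by taking $t=2L+3$ or $t=-1$.

Now repeatedly take the strand of a coordinate that is not yet carried. Its cut edges lie in an end part of each earlier strand. Each earlier strand is connected, so it lies in one cell or one end part of the new strand. It cannot lie in a cell, because it meets at least two retained tuples. Hence the strands are disjoint. ∎

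We need three kinds of strands.

- A strand is *dead* if, for every $t$, deleting the independent edges separates the leaves of $G_t$ in cell $t$ from everything outside that cell.
- It is *frozen* if all spine edges are permutations.
- It is *live* if all spine edges are invertible, all cut edges are positive, and each cell $t$ has a leaf $b_t\in G_t$ joined to the spine by invertible edges.

**Lemma 8.** *In Lemma 7, if the trees carry models satisfying (A1)–(A2), we may also require every strand to be dead, frozen or live.*

*Proof.* The three properties pass to subsequences. So we start with a much longer aligned sequence and treat the at most $kg$ strands in turn.

Suppose many cells of a strand touch an independent spine edge. Choose many of these edges, with a whole cell between any two consecutive ones. Make them the new cut edges, and retain the tuple of one whole cell between each consecutive pair. The strand is now dead. Otherwise, restrict to a long run of cells with no independent spine edge.

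Apply the same alternative to positive edges. Either a long run has only permutations on its spine, and the strand is frozen, or we can make all cut edges positive. In the latter case, retain the tuples that have a suitable leaf $b_t$, or those that have none, whichever are more numerous. The strand becomes live or dead, respectively. ∎

### A.3 Proof of Lemma 1

By Lemma 6 we may assume that all entries of all tuples are distinct leaves. We first treat $\tau=0$, and show that some $f_t$ has mean zero in every component of positive weight.

Let $D=kq^{2g}$ and $L=2\cdot3^D$. Choose $r_0$ so that Lemma 8 gives $L$ tuples, and renumber them $1,\dots,L$. The hypothesis still holds for this subsequence.

**Step 1: a matrix product formula.** A *block* $\omega$ specifies a component and the state at $z_0$ on each of its frozen strands. Keep the blocks of positive probability $w_\omega$. Given $\omega$, the observations in each dead or frozen cell are independent of those in all other cells.

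Suppose that the component of $\omega$ has $\ell$ live strands. For a function $\phi$ of $X_{G_t}$, define a matrix indexed by $[q]^\ell$:
$$A_t^\omega(\phi)(y,y')=\sum_x\phi(x)\,\pi_t^\omega(x)\prod_{\sigma=1}^{\ell}\Pr\big[Y_{z_t^\sigma}=y'_\sigma,\ X_t^\sigma=x^\sigma\ \big|\ Y_{z_{t-1}^\sigma}=y_\sigma\big].$$
Here $X_t^\sigma$ is the part of $X_{G_t}$ in live strand $\sigma$, and the probabilities in the product refer to the unconditioned component. The factor $\pi_t^\omega(x)$ is the probability, given $\omega$, of the coordinates of $x$ in dead and frozen cells. If $\ell=0$, the matrix is a scalar.

A strand is attached to the rest of the tree only at $z_0$ and $z_L$. So, given $\omega$ and the vectors $y,y'$ of states at the two ends of the live strands, the expectation of $\prod_t\phi_t$ is
$$\frac{\big(A_1^\omega(\phi_1)\cdots A_L^\omega(\phi_L)\big)(y,y')}{\big(A_1^\omega(1)\cdots A_L^\omega(1)\big)(y,y')}.$$
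The denominator is positive because the cut edges are positive. Averaging over $y,y'$ shows that $\mathbb E[\prod_t\phi_t\mid\omega]$ is a linear functional of the matrix $A_1^\omega(\phi_1)\cdots A_L^\omega(\phi_L)$.

Each $A_t^\omega(1)$ is a tensor product of invertible matrices. Moreover, the products $A_t^\omega(\phi)A_{t+1}^\omega(\phi')$ span all matrices. To see this for one live strand, let $c_t$ be the vertex where $b_t$ attaches to the spine. Functions of $b_t$ and of $b_{t+1}$ give the products
$$M_{z_{t-1}c_t}\,\Lambda\,M_{c_tc_{t+1}}\,\Lambda'\,M_{c_{t+1}z_{t+1}}.$$
The diagonal matrices $\Lambda,\Lambda'$ are arbitrary, since the channels to $b_t,b_{t+1}$ are invertible. The middle matrix has positive entries, and the outer ones are invertible. So these products span all $q\times q$ matrices. For several live strands, take products of such functions.

Put $N_t^\omega=A_1^\omega(1)\cdots A_t^\omega(1)$, with $N_0^\omega=I$, and define the block-diagonal matrices
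$$B_t(\phi)=\bigoplus_\omega N_{t-1}^\omega A_t^\omega(\phi)(N_t^\omega)^{-1}.$$
They lie in a space of dimension at most $D$, and $B_t(1)=I$. There are linear functionals $\beta_\omega$, with $\beta_\omega(I)=1$, that map block $\omega$ of $B_1(\phi_1)\cdots B_L(\phi_L)$ to $\mathbb E[\prod_t\phi_t\mid\omega]$. With $\beta(Z)=\sum_\omega w_\omega\beta_\omega(Z_\omega)$, we obtain
$$\mathbb E\prod_t\phi_t=\beta\big(B_1(\phi_1)\cdots B_L(\phi_L)\big).\tag{1}$$

**Step 2: an algebra.** For an interval $S\subseteq[L]$, let $\mathcal A_S$ be the span of the ordered products $\prod_{t\in S}B_t(\phi_t)$. It contains $I$ and grows with $S$.

Start from $S=[L]$. Whenever one of the three thirds of $S$ has a space of smaller dimension, replace $S$ by that third. This happens at most $D-1$ times. We end with thirds $S_1,S_2,S_3$, each of length at least two, such that
$$\mathcal A_{S_1}=\mathcal A_{S_2}=\mathcal A_{S_3}=\mathcal A_S=:\mathcal A.$$
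Since $\mathcal A_{S_1}\mathcal A_{S_2}\subseteq\mathcal A_S$, the space $\mathcal A$ is an algebra. By Step 1, its projection to each block is the full matrix algebra.

**Step 3: positivity.** Take $t\in S_2$ and $Z=B_t(f_t)$. Let $\mathcal J$ be the two-sided ideal of $\mathcal A$ generated by $Z$. It is the span of $\mathcal A_{S_1}Z\mathcal A_{S_3}$. By (1) and the hypothesis on $f_t$, the functional $\beta$ vanishes on $\mathcal J$.

Let $\Omega=\{\omega:Z_\omega\ne0\}$, and suppose that it is nonempty. A full matrix algebra has no nonzero proper two-sided ideal. So for each $\omega\in\Omega$, some $E^{(\omega)}\in\mathcal J$ equals the identity on block $\omega$. Consider
$$E=I-\prod_{\omega\in\Omega}\big(I-E^{(\omega)}\big)\in\mathcal J .$$
It is the identity on every block in $\Omega$. Like all elements of $\mathcal J$, it is zero on the other blocks. Hence $\beta(E)=\sum_{\omega\in\Omega}w_\omega>0$, a contradiction. Therefore $Z=0$, and $f_t$ has mean zero in every block. This proves the case $\tau=0$.

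**Step 4: stability.** By Lemma 6, only finitely many tree shapes on the $r_0g$ leaves need to be considered. Fix $k$ shapes. Regard $\eta\in[0,1/2]$, the weights, the root distributions, all $(\theta_e,M_e',\nu_e)$, and the values of the $f_t$ as variables. Together with $|f_t|\le1$, conditions (A1)–(A2) define a compact semialgebraic set. On it, the functions
$$F=\max_t\mathbb E\big|\mathbb E[f_t\mid X_{G_s},s\neq t]\big|,\qquad H=\eta\max_i\Big(w_i\min_t|\mathbb E_if_t|\Big)$$
are continuous and semialgebraic. For $F$, note that each term is a sum of absolute values of polynomials. We have shown that $F=0$ implies $H=0$ when $\eta>0$, and this is trivial when $\eta=0$. By (T1), $H^{c_0}\le C_0F$. Since $H\le1$, we may take the largest constants over all shapes. ∎

### A.4 Proof of Lemma 2

Apply Lemmas 6 and 7 to the triples of variables named by the queries. This gives $rh$ aligned triples. Divide them into $r$ consecutive rows.

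In component $i$, row $t$ occupies an interval of cells in each of at most three strands. So a set $Z_{i,t}$ of at most six vertices separates it from the other rows. To each query $\chi$ of the row, associate the vector
$$\big(\mathbb E_i[\chi\mid Y_{Z_{i,t}}=y]\big)_{i,y},$$
omitting values $y$ of probability zero. It has at most $K$ coordinates.

Among these $h$ vectors, choose a basis of their span with maximum volume. By Cramer's rule, each vector is a combination of the basis with coefficients in $[-1,1]$. Make the basis queries pivots, padding to $K$ pivots if necessary.

Every non-pivot now has a relation $f$ with $\mathbb E_i[f\mid Y_{Z_{i,t}}]=0$ for all $i$. By the Markov property, $f$ is orthogonal to every function of $X_{-t}$ under each $P_i$, and hence under $P$. Its residual is zero. ∎

### A.5 Proof of Lemma 3

Consider the packing of any sequence of $m$ queries. By Lemma 2, fewer than $m/10$ positions are unused. At most $m/10$ are pivots, and at most $m/10$ lie in bad rows. So at least $0.7m$ positions are non-pivot entries of rows that are not bad.

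Let $\mathcal D$ be any distribution on queries. Draw $m$ independent queries from $\mathcal D$, and turn a uniformly random position into a hole. The resulting probe is independent of the removed query, and answers it with probability at least $0.7$. So for every $\mathcal D$, some probe answers a $\mathcal D$-random query with probability at least $0.7$. By the minimax theorem, there is a distribution on probes under which *every* query is answered with probability at least $0.7$.

For a query $\chi$, let $S_\chi$ be the set of probes that answer it. By (T3), it suffices to bound the VC dimension of the family $\{S_\chi\}$ by a constant. Fix $N$ probes, and let $W$ be the set of at most $3mN$ variables that they name.

In tree $l$, let $W_l$ consist of $W$ and the branching vertices of the subtree spanned by $W$. Then $|W_l|\le6mN$. Each component left after deleting $W_l$ has at most two neighbours in $W_l$. Thus, for any query on variables $a,b,c$, some $Z_l\subseteq W_l$ of size at most six separates $a,b,c$ from $W$. Consequently
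$$P_l(x_W,x_{abc})=\sum_yP_l(x_W,\,Y_{Z_l}=y)\,\Gamma_l(y,x_{abc})$$
for an array $\Gamma_l$ of at most $q^9$ real numbers.

There are $O(N)^{6k}$ choices of the sets $Z_l$ and of the three states in the query. Fix one choice. For each probe, the joint laws of its variables and $a,b,c$ under $P_1,\dots,P_k$ are linear in the at most $kq^9$ entries of the arrays $\Gamma_l$.

Whether a probe answers the query is a first-order statement of constant size about these laws, the weights, and $\tau,\tau_0,\delta_0$. By quantifier elimination, it is decided by the signs of a constant number of polynomials of constant degree. So by (T2), the queries induce at most $O(N)^{6k+kq^9}$ subsets of the $N$ probes. This is less than $2^N$ once $N$ exceeds a constant. ∎

### A.6 Proof of Lemma 4

Hoeffding's inequality and a union bound show that Step 1 of Algorithm 1 succeeds with probability $19/20$, using polynomially many samples. Every residual, and hence every defect, is then estimated within $\xi$.

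There are $N_0+1$ thresholds at spacing $3\xi$, and at most $N_0$ true defects. So some threshold $\tau$ is farther than $\xi$ from every true defect. For this $\tau$, empirical and true packings coincide on all sequences.

Fix $i$ with $w_i\ge\gamma$. Consider the iteration with this $\tau$, the probes of Lemma 3, and guesses within $\delta_0$ of the true values under $P_i$. Suppose a probe answers $\chi$. The chosen relation has true residual at most $\tau+\xi\le2\tau_0$, and its row is not bad. So its mean under $P_i$ is at most $\delta_0$ in absolute value. The guesses add an error of at most $K\delta_0$.

More than half of the predictions are therefore within $\delta$ of $\mathbb E_i\chi$, and so is their median. The number of iterations is at most $(N_0+1)\,m^J\big((nq)^3(2+1/\delta_0)\big)^{mJ}$, which is polynomial. ∎

## B Proof for Learning One Component from Its Marginals

We describe FitTree and prove Lemma 5. Here $O^*(\cdot)$ hides factors polynomial in $n/(\varepsilon\eta)$ that do not depend on $\delta$. We take $\delta$ small enough for each step below. By Lemma 6, the observed variables may be taken to be the leaves of a binary tree.

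Let $J_{uv}$ be the joint probability matrix of $(Y_u,Y_v)$, and let $D_u=\mathrm{diag}(\mu_u)$. Put
$$R_{uv}=D_u^{-1/2}J_{uv}D_v^{-1/2},\qquad \rho_{uv}=|\det R_{uv}|,\qquad d(u,v)=-\log\rho_{uv}.$$
The matrices $R_{uv}$ multiply along paths, and their singular values are at most one. So $d$ is a tree pseudometric with values in $[0,\infty]$. From the input we compute $\tilde\rho_{ab}=\rho_{ab}\pm O^*(\delta)$ for all leaves $a,b$.

**Step 1: clusters.** Let $\alpha=\frac12\eta^q(\varepsilon/(2n^2))^p$. Join $a$ and $b$ when $\tilde\rho_{ab}\ge\alpha$, and call the connected components *clusters*. Joined pairs have $\rho_{ab}\ge\alpha/2$. Pairs in different clusters have $\rho_{ab}\le2\alpha$.

Let $\Theta_{ab}$ be the product of the $\theta_e$ along the path from $a$ to $b$. With $c=a\wedge b$, we have $J_{ab}=M_{ca}^\top D_cM_{cb}$, and so $\rho_{ab}\ge\eta^q\Theta_{ab}^p$. Hence $\Theta_{ab}\le\varepsilon/(2n^2)$ for pairs in different clusters.

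Generate the model from independent seeds, one per vertex. The seed of a non-root vertex declares its parent edge open with probability $\theta_e$. It also contains a random map implementing $M_e'$, used if the edge is open, and a fresh state from $\nu_e$, used otherwise. The seed of the root contains its state. A leaf is determined by the seeds on its *trail*, which runs upward until the first closed edge or the root.

Giving each cluster its own copy of the seeds produces the product of the cluster marginals. Reveal the trails cluster by cluster. The two experiments can be coupled to agree unless trails from different clusters meet. That requires an entirely open path between two clusters, which has probability at most $\varepsilon/2$.

It therefore suffices to learn each cluster within $\varepsilon/(2n)$, and to join the resulting models by independent edges. Singleton clusters are immediate. Fix any other cluster. Let $T$ be the unrooted tree it spans, with vertices of degree two suppressed. Every edge of $T$ lies on the path of some joined pair.

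**Step 2: all distances in a cluster.** Assign orthogonal vectors to the edges of $T$, so that the vertices embed in Euclidean space with $\|u-v\|^2=d(u,v)$. For a chain of joined pairs $a=a_0,\dots,a_\ell=b$ with $\ell\le n$,
$$d(a,b)=\sum_{s,t<\ell}\tfrac12\big[d(a_{s+1},a_t)+d(a_s,a_{t+1})-d(a_s,a_t)-d(a_{s+1},a_{t+1})\big].$$
The summand is $\langle a_{s+1}-a_s,\,a_{t+1}-a_t\rangle$. It is zero unless the two paths share an edge. If they do, all four values of $\rho$ in it are at least $\alpha^2/4$.

Evaluate a summand from $\tilde\rho$ if its four estimates are at least $\alpha^2/8$, and set it to zero otherwise. This gives estimates $\hat d$ of all leaf distances, with a known error bound $\zeta=O^*(\delta)$.

**Step 3: the topology.** The index of a bipartition $A|B$ of a set of leaves is
$$\tfrac12\min_{a,a'\in A,\ b,b'\in B}\big[d(a,b)+d(a',b')-d(a,a')-d(b,b')\big].$$
If an edge separates $A$ from $B$, the index is at least its length. Otherwise some path within $A$ meets some path within $B$, and the index is at most zero.

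Call a bipartition *clear* if its index under $\hat d$ exceeds $2\zeta$. Every clear bipartition comes from an edge, and every edge longer than $4\zeta$ gives a clear bipartition. Restricting a clear bipartition to fewer leaves either keeps it clear or empties one side. So all clear bipartitions can be found by adding leaves one at a time, maintaining a list of at most $2n$ of them.

Together with the leaf edges, they determine a tree $T'$. It is obtained from $T$ by contracting internal edges of length at most $4\zeta$.

For such an edge $uv$, the arithmetic–geometric mean inequality gives
$$\mathrm{tr}(M_{vu}M_{uv})=\|R_{uv}\|_F^2\ge q\rho_{uv}^{2/q}\ge q-8\zeta .$$
Every diagonal entry of $M_{vu}M_{uv}$ is at most one, so each is at least $1-8\zeta$. Hence every column of $M_{uv}$ has an entry at least $1-8\zeta>1/2$. These entries lie in distinct rows, so they define a permutation.

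Replace each such channel by its permutation. This changes the joint law of all vertices by at most $8n\zeta$ in total variation. The result is a latent tree model $P'$ on $T'$, with vertex probabilities at least $\eta/2$. Our input approximates its three-leaf marginals within $O^*(\delta)$.

**Step 4: the parameters.** All matrices now refer to $P'$. For each internal vertex $v$ of $T'$, choose three leaves in different branches so as to minimize their largest pairwise $\hat d$. Since every edge of $T$ lies on a joined path, this minimum is at most $2\log(2/\alpha)+1$. It follows that each chosen leaf $a$ has $\rho_{va}=\Omega(\alpha^2)$ in $P'$. So $|\det M_{va}|^{-1}$ and $\|M_{va}^{-1}\|$ are $O^*(1)$.

Search a grid of mesh $\delta$ for a distribution on $[q]$ and three stochastic matrices that best fit the marginal of the chosen leaves. By (T4), this recovers $\mu_v$ and the three matrices $M_{va}$ within $O^*(\delta^{c})$, for a constant $c>0$, up to a relabelling of the states of $v$. Fix this labelling for $v$.

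For an edge $uv$, take a chosen leaf $a$ of $u$ that is not in the direction of $v$. Likewise take a chosen leaf $b$ of $v$ that is not in the direction of $u$. If an endpoint is a leaf, take that leaf itself, with the identity matrix. Then
$$J_{uv}=M_{ua}^{-\top}J_{ab}M_{vb}^{-1}.$$
This gives every edge marginal within $O^*(\delta^c)$, with consistent labellings.

Root $T'$, set negative entries to zero, and normalize. We obtain the root distribution and all transition matrices within $O^*(\delta^c)$. Total variation errors add over the at most $2n$ edges. For a large enough constant $C_1$, the error for the cluster is at most $\varepsilon/(2n)$. Every step takes polynomial time. ∎

## C Proof for Learning All the Components

*Proof of Theorem 2.* Apply Lemma 4 with $\gamma=\varepsilon$ and with $\delta$ from Lemma 5. For each $i$ with $w_i\ge\varepsilon$, one output vector is a valid input to FitTree for $P_i$. Lemma 5 turns it into a model within $\varepsilon$ of $P_i$. ∎

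*Proof of Theorem 1.* We may assume $\varepsilon\le1/k$. The components of weight below $\varepsilon$ have total weight at most $k\varepsilon$. So, when the guarantee of Theorem 2 holds, one of the polynomially many mixtures in Step 3 of Algorithm 2 is within $O(k\varepsilon)$ of $P$.

Each candidate can be sampled in polynomial time, and evaluated in polynomial time by dynamic programming on its trees. By (T5), Step 4 returns a mixture within $O(k\varepsilon)$ of $P$, except with probability $1/20$. Rescaling $\varepsilon$ completes the proof. ∎

## D Tools

**(T1) Łojasiewicz inequality** (Bochnak et al., 1998, Corollary 2.6.7). Let $F,H$ be continuous semialgebraic functions on a compact semialgebraic set, with $H=0$ wherever $F=0$. Then $|H|^c\le C|F|$ for some integer $c\geq1$ and some $C$.

**(T2) Quantifier elimination and sign patterns.** Every first-order formula over the ordered field of reals is equivalent to a Boolean combination of polynomial sign conditions (Bochnak et al., 1998). Any $s$ polynomials of degree at most $d$ in $\ell$ real variables have at most $O(sd)^\ell$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

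**(T3) Approximation by a small sample** (Vapnik and Chervonenkis, 1971). For a family of sets of VC dimension at most $d$ and any distribution, there is a multiset of $O(d)$ points whose frequencies are within $0.1$ of the probabilities of all the sets.

**(T4) Three views.** *Let $\mu$ be a distribution on $[q]$ with entries at least $\sigma$. Let $M_1,M_2,M_3$ be stochastic matrices with $|\det M_j|\ge\sigma$. Suppose that another distribution and three other stochastic matrices reproduce the tensor $\sum_s\mu(s)\,M_1(s,\cdot)\otimes M_2(s,\cdot)\otimes M_3(s,\cdot)$ within $\delta$. Then they equal $(\mu,M_1,M_2,M_3)$ within $O(\delta^c/\sigma^4)$, up to a permutation of $s$. Here $c>0$ depends only on $q$.*

*Proof.* For $\delta=0$ this is the uniqueness theorem of Kruskal (1977), with the scalings fixed by stochasticity. Apply (T1) on the compact set of pairs of parameter tuples. Take $F$ to be the distance between the two tensors. Take $H$ to be $\min_s\mu(s)\prod_j|\det M_j|$ times the distance between the tuples up to permutation. ∎

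**(T5) Hypothesis selection** (see Daskalakis and Kamath, 2014). Suppose we can sample from $P$, and can sample from and evaluate $N$ candidates, one of which is within $\varepsilon$ of $P$. Then $\mathrm{poly}(N,1/\varepsilon)$ operations suffice to select a candidate within $O(\varepsilon)$ of $P$, with probability at least $19/20$.

**The families in Section 3.**

*Families 1 and 2.* Consider a two-state matrix with off-diagonal entries $a,b$, where $a+b\le1$. It equals $\theta I+(1-\theta)\mathbf 1\nu^\top$, with $\theta=1-a-b=\det M$ and $\nu=(b,a)/(a+b)$. If $a+b=0$, take $\nu$ uniform. For a negative determinant, swap the columns and use the swap matrix in place of $I$. In family 1, $\nu$ and all marginals are uniform. In family 2, their entries are at least $\eta$.

*Family 3.* Write $Q=Q'+(\mathbf 1\mathbf 1^\top-qI)$, where $Q'$ is a rate matrix. The chain follows $Q'$ and is redrawn uniformly at rate $q$. Take $\theta=e^{-qt}$, and let $\nu$ be the final law given that a redraw occurs.

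The time since the last redraw is dominated by an exponential variable of rate $q$. The exit rates of $Q'$ are at most $q\kappa$. Hence $\nu(s)\ge1/(q(1+\kappa))\ge\eta$. Also $\det M=e^{t\,\mathrm{tr}Q}\ge\theta^{q\kappa}$. Finally $\frac{d}{dt}\mu(s)\ge1-q\kappa\mu(s)$, so (A1) propagates from the root. The same inequality shows that a stationary root satisfies (A1).

*Family 4.* Take $\theta=1-q\eta$ and $\nu$ uniform. Then $\theta^p\le e^{-q\eta p}\le\beta$, and all marginals have entries at least $\eta$.
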